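# Online Convex Reinforcement Learning: Minimax Regret for Every Number of Episodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic Markov decision processes (MDPs) with unknown transitions in which an adversary picks, in each episode, a convex function of the agent's state-action distribution. For horizon $N$, $S$ states, $A$ actions, $T$ episodes and $L$-Lipschitz stage objectives, Moreno et al. (2025) obtain regret $\tilde O(LN^3S^{3/2}\sqrt{AT})$. We show that the minimax regret is $\tilde\Theta(L\min\{NT,\sqrt{N^3SAT}\})$. Our upper bound has no additive term, holds with high probability against an adaptive adversary, and allows objectives that couple the steps of an episode. The algorithm anchors mirror descent at several past iterates. This creates negative regret terms, which pay for a multilevel estimate of the current state-action distribution. We then treat objectives that are only Hölder continuous in Hellinger distance and determine their optimal regret exponent.

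## 1. Introduction

In episodic reinforcement learning (RL), a policy $\pi$ and a transition kernel $p$ induce state-action distributions $\mu^{\pi,p}=(\mu_n^{\pi,p})_{n\in[N]}$, and the agent minimizes a linear function of them. Concave utility RL (CURL) allows any convex function $F(\mu^{\pi,p})$. This covers tasks such as exploration and imitation, for which no Bellman equation is available.

In online CURL, the objective $F^t$ changes adversarially and $p$ must be learned from trajectories. Moreno et al. (2025, Thm. 3.2) achieve the optimal $\sqrt T$ growth, but their bound exceeds the lower bound for linear RL by a factor $N^{3/2}S$. We ask whether convexity costs anything, at any sample size.

**Contribution 1.** It costs at most logarithmic factors. We prove a regret bound of $\tilde O(L\sqrt{N^3SAT})$ for every $T$ (Thm. 3.3). Together with the trivial bound $2LNT$, it is optimal for all $N\ge2$, $S\ge3$, $A\ge2$ and $T\ge1$ (Thm. 5.1).

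*Table 1. Regret with unknown transitions, for $L=1$ and up to logarithms. Bounds for layered MDPs are converted using $NS$ states in total.*

| | Regret | CURL | Adaptive adversary | Bandit feedback |
|---|---|---|---|---|
| Rosenberg & Mansour (2019) | $N^2S\sqrt{AT}$ | ✓ | ✓ | ✗ |
| Moreno et al. (2025), Thm. 3.2 | $N^3S^{3/2}\sqrt{AT}$ | ✓ | ✓ | ✗ |
| Tiapkin et al. (2025) | $\sqrt{N^7SAT}+N^3SA$ | ✗ | ✗ | ✗ |
| Li & Tsuchiya (2026) | $\sqrt{N^3SAT}+N^6S^3A^2\max\{SA,N\}$ | ✗ | ✗ | ✓ |
| Zhang (2026), in expectation | $\sqrt{N^3SAT}$ + lower-order terms | ✗ | ✗ | ✓ |
| **Thm. 3.3** | $\sqrt{N^3SAT}$ | ✓ | ✓ | ✗ |

**Contribution 2.** We weaken the Lipschitz assumption. For objectives that are $\alpha$-Hölder in Hellinger distance, the optimal regret grows as $T^{1-\alpha/2}$ up to logarithms (Thms. 4.1 and 5.1). In particular, $\sqrt T$ regret is possible for objectives with unbounded gradients. For this class, our upper and lower bounds differ by a factor $S^{\alpha/2}$.

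Unlike that of Moreno et al. (2025), our update has no closed form. It solves one convex program with $O(NS^2A)$ variables per episode. We have not optimized constants.

### 1.1 Related Work

**Offline CURL.** Fixed objectives are studied by Hazan et al. (2019) and Zahavy et al. (2021). Zhang et al. (2021) and Barakat et al. (2023) track the distribution of a moving policy through importance-weighted differences. Our estimator arranges such differences as in multilevel Monte Carlo (Giles, 2008).

**Online CURL.** Rosenberg & Mansour (2019) handle convex criteria by mirror descent over flows constrained to a confidence set. Theirs is the best earlier bound we know for our setting. Moreno et al. (2024) give closed-form updates for structured dynamics, and Moreno et al. (2025) extend them to arbitrary kernels with exploration bonuses.

**RL approaches.** For a fixed linear loss, Zhang et al. (2024) attain the minimax rate at every $T$. For oblivious adversarial linear losses, Li & Tsuchiya (2026) and Zhang (2026) attain it for large $T$. From Li & Tsuchiya we take the idea of adding temporal-difference errors to the loss given to the optimizer. Both 2026 papers combine an entropy with a log-barrier, as we do. Our running-maximum bonus adapts devices of Lee et al. (2020) and Zimmert & Lattimore (2022).

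## 2. Problem Formulation

### 2.1 Setting

The state and action spaces $\mathcal X,\mathcal A$ have sizes $S,A$. An episode starts from $(x_0,a_0)\sim\mu_0$. For $n\in[N]$, it draws $x_n\sim p_n(\cdot|x_{n-1},a_{n-1})$ and $a_n\sim\pi_n(\cdot|x_n)$. The law of $(x_n,a_n)$ is $\mu_n^{\pi,p}$. We use the dual norms $\|v\|_{\infty,1}=\max_n\|v_n\|_1$ and $\|v\|_{1,\infty}=\sum_n\|v_n\|_\infty$.

In episode $t$, the learner picks $\pi^t$. The adversary, knowing $p$, $\pi^t$ and all earlier episodes, picks a convex $F^t:(\Delta_{\mathcal X\times\mathcal A})^N\to\mathbb R$. The learner then observes one trajectory and $F^t$. With $\mu^t:=\mu^{\pi^t,p}$, the regret is
$$R_T(\pi)=\sum_{t=1}^T\big(F^t(\mu^t)-F^t(\mu^{\pi,p})\big).$$

In Sec. 3, each $F^t$ is $G$-Lipschitz for $\|\cdot\|_{\infty,1}$. The setting of Moreno et al. (2025), where $F^t=\sum_nf_n^t(\mu_n)$ and each $f_n^t$ is $L$-Lipschitz for $\|\cdot\|_1$, is a special case with $G=LN$.

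Fix $\delta\in(0,1)$ and write
$$d=SA,\qquad \iota=\log_2(16NdT/\delta)\ge4,\qquad\gamma=1/(NT).$$

### 2.2 Preliminary Results

**Flows.** Unroll the MDP into a layered graph with a root $o$, state nodes $(n,x)$ and action nodes $(n,x,a)$. Its edges are all those of the forms $o\to(1,x)$, $(n,x)\to(n,x,a)$ and $(n,x,a)\to(n+1,x')$. A trajectory is a path $\omega=(v_0,\dots,v_{2N})$ from $v_0=o$.

Let $\mathcal Z$ be the set of $Nd$ action nodes. Let $\mathcal C$ consist of $o$ and the action nodes with $n<N$. For $v\in\mathcal C$, $p(\cdot|v)$ is the true law of the next node.

For a unit flow $q$ on the edges, let $q(v)$ be the mass through $v$, $q(w|v)=q(v,w)/q(v)$, and $q_n=(q(n,x,a))_{x,a}$. Let $\mathcal Q$ be the polytope of unit flows with $q(v,w)\ge\gamma q(v)/\deg(v)$, where $\deg$ counts successors. On $\mathcal Q$ we have $q(z)\ge\gamma^2/d$ for all $z\in\mathcal Z$.

The learner maintains $q^t\in\mathcal Q$, starting from the uniform flow, and plays the policy $\pi^t$ given by $q^t$ at state nodes. Let $P^t$ be the true law of the resulting path $\omega^t$, and $Q^t$ the law of the Markov chain $q^t(\cdot|\cdot)$.

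**Mirror descent with dyadic anchors.** Call $(\ell,\bar\ell)$ *admissible* if $\ell_n=\lambda_n\sigma_n$ and $\bar\ell_n=\lambda_n\sigma_n^2$ (entrywise) for some $\lambda\in\Delta_{[N]}$ and $\sigma_n\in[-1,1]^d$. Every $\ell$ with $\|\ell\|_{1,\infty}\le1$ belongs to an admissible pair.

The update takes a rate $0<\tau\le1/32$, an admissible pair $(\ell^t,\bar\ell^t)$ and a path penalty $B^t(\omega)\in[0,1/16]$. Set
$$Y^t(\omega)=\sum_{z\in\omega\cap\mathcal Z}\big(\tau\ell^t(z)-\tau^2\bar\ell^t(z)\big)+B^t(\omega)\in[-\tfrac18,\tfrac18].$$
Along the observed path $\omega^t=(v_0,\dots,v_{2N})$, define for $0\le i<2N$
$$M_i=\mathbb E_{Q^t}[Y^t\mid v_{0:i}],\qquad D_i(w)=\mathbb E_{Q^t}[Y^t\mid v_{0:i},w]-M_i,\qquad V_i=\sum_wq^t(w|v_i)D_i(w)^2,$$
$$h_i(w)=(1-4M_i)D_i(w)-D_i(w)^2+V_i,\qquad X_i=h_i(v_{i+1}).$$
With $\rho^t(v)=\max_{s\le t}1/q^s(v)$ and $\rho^0=0$, form the linear function
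$$g^t(q)=\tau\langle\ell^t,q\rangle+\sum_{i\text{ even}}\sum_w\frac{q(v_i,w)}{q^t(v_i)}\Big(X_i-\frac{X_i^2}{16}-h_i(w)\Big)-65\iota\sum_{z\in\mathcal Z}\big(\rho^t(z)-\rho^{t-1}(z)\big)q(z).\tag{1}$$
The middle term charges $q^t$ for underestimating $Y^t$, and has nonpositive mean on flows with the true transitions. The last term covers its fluctuations. The regularizer is
$$\Psi(q)=300\iota^2\sum_{z\in\mathcal Z}\big(d\,q(z)\log q(z)-\log q(z)\big)+68\sum_{v\in\mathcal C}\sum_wq(w|v)\log q(w|v),$$
which is convex on $\mathcal Q$ by Lem. A.2. With $D_\Psi$ its Bregman divergence, the update is
$$q^{t+1}=\arg\min_{q\in\mathcal Q}\Big\{g^t(q)+\sum_{k\ge0:\ 2^k\mid t}D_\Psi(q,q^{t+1-2^k})\Big\}.\tag{2}$$
The total movement over all time scales is
$$\mathcal E=\sum_{t=1}^T\sum_{k:\ 2^k\mid t}D_\Psi(q^{t+1},q^{t+1-2^k}).$$

**Lemma 2.1.** *Suppose $(\ell^t,\bar\ell^t,B^t)$ is determined before $\omega^t$ is drawn. With probability at least $1-\delta/2$, for all $\pi$,*
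$$\sum_{t=1}^T\Big[\tau\langle\ell^t,\mu^t-\mu^{\pi,p}\rangle-10\tau^2\langle\bar\ell^t,\mu^t\rangle+\tfrac12\mathbb E_{P^t}B^t-\mathbb E_{Q^t}B^t\Big]+\frac{\mathcal E}2\le450Nd\iota^4.$$

The proof is in App. C.

## 3. Paying for Estimation with Movement

### 3.1 Limitations of previous approaches

Let $m^t\in(\Delta_{\mathcal X\times\mathcal A})^N$ estimate $\mu^t$. Let $G\ell^t$ be a subgradient of $F^t$ at $m^t$ with $\|\ell^t\|_{1,\infty}\le1$. One exists because $\inf_\nu\{F^t(\nu)+G\|\cdot-\nu\|_{\infty,1}\}$ is a convex $G$-Lipschitz extension of $F^t$. Then
$$\frac{R_T(\pi)}G\le\sum_t\langle\ell^t,\mu^t-\mu^{\pi,p}\rangle+2\sum_t\|m^t-\mu^t\|_{\infty,1}.\tag{3}$$

The vectors $\ell^t$ depend on past trajectories, so guarantees for oblivious linear losses do not apply to the first sum. The second sum has no counterpart in linear RL. Earlier CURL analyses control it by adding the $L_1$ errors of the rows of an estimated kernel, which loses $\sqrt{NS}$.

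If the policy never changed, empirical frequencies would have error $\sqrt{d/t}$. We build an estimator whose additional error is governed by the movement of the policy, and we cancel that error against $\mathcal E$.

### 3.2 CURL with full-information feedback

Assume $T\ge Nd\iota^2$. For smaller $T$, any algorithm satisfies Thm. 3.3. The levels $j$ run from $j_0=\lfloor\log_2d\rfloor$ to $J=\lceil\log_2T\rceil$, so there are at most $\iota$ of them.

**Discarding unstable paths.** If $2^j<t$, define for action and state nodes
$$e_j^t(z)=\max_{t-2^j\le r\le t}\Big(\sqrt{q^r(z)/q^t(z)}-1\Big)^2,\qquad e_j^t(n,x)=\sum_a\pi_n^t(a|x)\,e_j^t(n,x,a),$$
and let $\kappa_j^t(v)=\min\{1,400e_j^t(v)\}$. Put $\kappa_j^t=0$ at the root and whenever $2^j\ge t$.

Draw fresh independent uniform variables $U^t(v)\in[0,1)$. Set $K_j=\{v:U^t(v)<\kappa_j^t(v)\}$ and
$$W_j(\omega)=\mathbf 1\{2^j<t,\ |K_j|\le d,\ \omega\cap K_j=\emptyset\}.$$
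Then $W_j$ is nonincreasing in $j$, and $W_J=0$.

**The estimator.** Let $\Theta_j=W_jP^{t-2^j}-W_{j+1}P^{t-2^{j+1}}$, where a term with a zero indicator is omitted. With $\operatorname{clip}$ denoting truncation to $[-\theta,\theta]$, set
$$\hat m^t(z)=\sum_{j:\ 2^j<t}\ \sum_{s=t-2^j}^{t-1}\operatorname{clip}\Big(\frac{\Theta_j(\omega^s)}{2^jP^s(\omega^s)}\Big)\mathbf 1\{z\in\omega^s\}.\tag{4}$$
Each ratio $P^r/P^s$ is a product of policy ratios, so (4) does not use $p$. Let $m_n^t$ be an $L_1$ projection of $\hat m_n^t$ onto the simplex. The penalty is a weighted probability of being discarded:
$$B^t(\omega)=\frac1{64}\sum_jd2^{-j}\Big(1-\prod_{v\in\omega}(1-\kappa_j^t(v))\Big).\tag{5}$$
It lies in $[0,1/16]$ because $\sum_jd2^{-j}\le4$. Finally, let
$$\mathcal V_1=\sum_{t,j,v}2^{-j}\kappa_j^t(v),\qquad\mathcal V_2=\sum_{t,j,v}2^{-j}d\,q^t(v)\kappa_j^t(v).$$

**Proposition 3.1.** *Let $\theta=\varepsilon/d$ with $\varepsilon>0$. With probability at least $1-\delta/2$,*
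$$\sum_t\|m^t-\mu^t\|_{\infty,1}\le8\varepsilon\iota^2T+\frac{40}\varepsilon\Big(d\iota+\mathcal V_1+64\sum_t\mathbb E_{P^t}B^t\Big)+\sqrt{2T\iota}.$$

**Proposition 3.2.** *We always have $\mathcal V_1+\mathcal V_2\le32\mathcal E$.*

These combine with Lem. 2.1 to give the main result. All three proofs are in App. B.

**Theorem 3.3.** *Let each $F^t$ be convex and $G$-Lipschitz for $\|\cdot\|_{\infty,1}$. For every $T\ge1$, with probability at least $1-\delta$, Alg. 1 satisfies simultaneously for all $\pi$*
$$R_T(\pi)\le2^{15}\,G\,\iota^3\sqrt{NSAT}.$$
*In particular, if $F^t=\sum_nf_n^t$ with $L$-Lipschitz $f_n^t$, then $R_T(\pi)=\tilde O(L\sqrt{N^3SAT})$.*

> **Algorithm 1: Anchored MD-CURL**
>
> **Input:** $T,\delta,G$. Set $\tau=\frac\iota{32}\sqrt{Nd/T}$ and $\theta=2^{14}\tau/d$. If $T<Nd\iota^2$, play any policy throughout. Otherwise, for $t=1,\dots,T$:
> 1. Read $\pi^t$ from $q^t$. Draw $U^t$ and compute $m^t$ and $B^t$ from (4) and (5).
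> 2. Play $\pi^t$. Observe $\omega^t$ and $F^t$.
> 3. Take $\ell^t$ as in Sec. 3.1 and complete it to an admissible pair.
> 4. Compute $q^{t+1}$ from (1) and (2).

Since $Y^t$ is an additive function plus at most $\iota$ products along the path, its conditional expectations are computed by backward recursion. The algorithm uses only one subgradient of $F^t$.

## 4. Beyond Lipschitz Objectives

Let $H(\mu,\nu)=\max_n\|\sqrt{\mu_n}-\sqrt{\nu_n}\|_2$, and assume for some $\alpha\in(0,1]$ that
$$|F^t(\mu)-F^t(\nu)|\le G\,H(\mu,\nu)^\alpha.\tag{6}$$
Since $\|\mu-\nu\|_{\infty,1}\le2H(\mu,\nu)$, the case $\alpha=1$ contains all Lipschitz objectives. It also contains the imitation loss $\|\sqrt{\mu_n}-\sqrt{\mu_n^*}\|_2^2$ and the exploration objective $-\sum_{x,a}\sqrt{\mu_n(x,a)}$, which are not Lipschitz for any norm.

**Theorem 4.1.** *There is an algorithm that, for convex objectives satisfying (6) and every $T$, guarantees with probability at least $1-\delta$*
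$$\max_\pi R_T(\pi)\le C\,GT\,\big(\iota^4NS^2A/T\big)^{\alpha/2},$$
*where $C$ is a universal constant.*

The algorithm feeds update (2) with bounded approximate subgradients. It is defined and analyzed in App. D.

## 5. Lower Bounds

**Theorem 5.1.** *Let $N\ge2$, $S\ge3$, $A\ge2$ and $T\ge1$. There is a universal $c>0$ such that every algorithm has expected regret at least*

1. *$cL\min\{NT,\sqrt{N^3SAT}\}$ on some MDP with fixed linear $L$-Lipschitz stage objectives;*
2. *$c\alpha GT\min\{1,NSA/T\}^{\alpha/2}$ on some MDP with a fixed convex objective satisfying (6).*

Part 1 is essentially known (Jin et al., 2018; Domingues et al., 2021). App. E adapts the waiting-state construction of Domingues et al. to prove both parts over the stated range. Whether the dependence on $S$ in Thm. 4.1 can be improved remains open.

## Impact Statement

The paper proves regret bounds and involves no data or deployed system.

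## A. Auxiliary Results

**Lemma A.1.** *Let $\chi(\eta)=\eta-1-\log\eta$ for $\eta>0$.*

*(a) $|\eta-1|y\le y^2/c+c\chi(\eta)$ for $y\in[0,1]$ and $c\ge4$.*

*(b) $\min\{1,(\sqrt\eta-1)^2\}\le\min\{1,\log^2\eta\}\le3\chi(\eta)$.*

*(c) For distributions $\nu,\nu'$ and $|f|\le1$, $\langle f,\nu'-\nu\rangle\le\mathrm{KL}(\nu'\|\nu)+\langle f^2,\nu\rangle$.*

*(d) Let $(Z_k)$ be a finite adapted sequence with $|Z_k|\le1$, and let $\mathbb E_k$ condition on the past. With probability at least $1-\delta'$,*
$$\textstyle\sum_k(Z_k-\mathbb E_kZ_k)\le\sum_k\mathbb E_kZ_k^2+\log(1/\delta').$$

*(e) If $|Z_k|\le1/2$, then (d) also holds with $Z_k^2$ in place of $\mathbb E_kZ_k^2$.*

*Proof.* (a) The ratio $\chi(\eta)/(\eta-1)^2$ decreases, and $\chi(\eta)/(\eta-1)$ increases for $\eta>1$. Both exceed $1/4$ at $\eta=2$. For $\eta\le2$, use $|\eta-1|y\le y^2/c+c(\eta-1)^2/4$. For $\eta>2$, use $\eta-1\le4\chi(\eta)$.

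(b) We have $|e^{x/2}-1|\le|x|$ for $|x|\le1$. The ratio $\chi(e^x)/x^2$ increases and equals $1/e$ at $x=-1$, and $\chi$ decreases on $(0,1)$.

(c) Combine the Donsker–Varadhan inequality with $e^y\le1+y+y^2$ for $|y|\le1$.

(d), (e) Apply Markov's inequality to the exponential supermartingales given by this bound and by $e^{y-y^2}\le1+y$ for $|y|\le1/2$. ∎

Define a metric on $(0,1]$ by
$$\operatorname{dist}(a,b)^2=\min\{1,\log^2(a/b)\}+d(\sqrt a-\sqrt b)^2.$$

**Lemma A.2.** *For $q,q'\in\mathcal Q$, put $\eta_v=q'(v)/q(v)$ and $\mathrm{KL}_v=\mathrm{KL}(q'(\cdot|v)\|q(\cdot|v))$. Then*
$$D_\Psi(q',q)\ge150\iota^2\Big(\sum_{z\in\mathcal Z}\chi(\eta_z)+d\sum_n\mathrm{KL}(q_n'\|q_n)\Big)+34\sum_{v\in\mathcal C}\mathrm{KL}_v\ge50\iota^2\sum_{z\in\mathcal Z}\operatorname{dist}(q'(z),q(z))^2.$$
*In particular, $\Psi$ is convex on $\mathcal Q$. Moreover, $D_\Psi(u,q^1)\le425Nd\iota^3$ for all $u\in\mathcal Q$.*

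*Proof.* The first part of $\Psi$ has divergence $300\iota^2$ times the bracket above. Differentiating in the edge variables shows that $\sum_wq(w|v)\log q(w|v)$ has divergence
$$\mathrm{KL}_v-(\eta_v-1)\sum_w\big(q'(w|v)-q(w|v)\big)\log q(w|v).\tag{7}$$
Here $\log q(w|v)\in[-\iota,0]$. So the second term has magnitude at most $\iota|\eta_v-1|\mathrm{TV}_v$, where $\mathrm{TV}_v$ is the total variation distance between the two conditional laws. By Lem. A.1(a) with $c=\iota$ and Pinsker's inequality, this is at most $\mathrm{KL}_v/2+\iota^2\chi(\eta_v)$. Since $\eta_o=1$, the first inequality follows. The second uses Lem. A.1(b) and $\mathrm{KL}(\nu'\|\nu)\ge\|\sqrt{\nu'}-\sqrt\nu\|_2^2$.

At $q=q^1$, the second term of (7) vanishes and $\mathrm{KL}_v\le\iota$. The bracket is at most $Nd\log\gamma^{-2}+Nd\log d\le1.4Nd\iota$. Hence $D_\Psi(u,q^1)\le420Nd\iota^3+68Nd\iota\le425Nd\iota^3$. ∎

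## B. Proofs for Sec. 3

### B.1 Proof of Prop. 3.1

In Steps 1 and 2, fix $t$ and the history before $U^t$, and drop the superscript $t$ on $e$ and $\kappa$. Let $\mathsf E$ average over $U^t$ and an independent path $\omega\sim P^t$. All the laws $P^r$ have the same support. Put
$$\Lambda_r=P^r/P^t,\qquad\beta_j=\mathsf E[1-W_j],\qquad\varphi(y)=y^3+y^{-3}-2\ge0.$$

**Step 1: likelihood ratios on retained paths.** We claim that, for $2^j<t$ and $t-2^j\le r\le t$,
$$\mathsf E[W_j\varphi(\Lambda_r)]\le2\beta_j.\tag{8}$$
Fix $k\in\{-3,3\}$ and a state node $x$ with $\kappa_j(x)<1$. Let $\|\cdot\|$ be the norm of $L^2(\pi^t(\cdot|x))$. Set $b_a=\sqrt{q^r(x,a)/q^t(x,a)}$ and $y=b/\|b\|$, so that $y_a^2=\pi^r(a|x)/\pi^t(a|x)$. Then
$$\|y-b\|=\big|\|b\|-1\big|\le\|b-1\|\le\sqrt{e_j(x)}<1/20,$$
and therefore $\|y-1\|^2\le4e_j(x)$. For every action $a$,
$$(1-\kappa_j(x,a))\,y_a^{2k}\le1+k(y_a^2-1)+100(y_a-1)^2.\tag{9}$$
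Indeed, the right side is at least $1-6|y_a-1|+97(y_a-1)^2>0$, which settles the case $\kappa_j(x,a)=1$. Otherwise $y_a\in[19/21,21/19]$. On that interval $y^{2k}-ky^2$ has second derivative below $200$, and Taylor's formula at $1$ gives (9).

Averaging (9) over $a$ and using $\|y\|=1$ gives
$$(1-\kappa_j(x))\sum_a\pi^t(a|x)(1-\kappa_j(x,a))\,y_a^{2k}\le(1-\kappa_j(x))(1+\kappa_j(x))\le1.$$
The left side is zero when $\kappa_j(x)=1$. Backward induction over the steps now yields
$$\mathsf E[W_j\Lambda_r^k]\le\mathbb E_{P^t}\Big[\Lambda_r^k\prod_{v\in\omega}(1-\kappa_j(v))\Big]\le1.$$
Adding the cases $k=\pm3$ and subtracting $2\mathsf EW_j$ proves (8).

**Step 2: variance and bias.** For $a,b,c>0$, let $y$ be the largest of these numbers and their inverses. Then
$$(a-b)^2/c\le y(y-1/y)^2\le\varphi(y)\le\varphi(a)+\varphi(b)+\varphi(c).$$
Young's inequality also gives $a^2/c\le\frac23\varphi(a)+\frac13\varphi(c)+2$. Because the indicators are nested,
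$$\frac{\Theta_j^2}{P^sP^t}=W_{j+1}\frac{(\Lambda_{t-2^j}-\Lambda_{t-2^{j+1}})^2}{\Lambda_s}+(W_j-W_{j+1})\frac{\Lambda_{t-2^j}^2}{\Lambda_s}.$$
So (8) implies, for $t-2^j\le s<t$,
$$\mathbb E_{U^t}\sum_\omega\frac{\Theta_j(\omega)^2}{P^s(\omega)}\le6\beta_{j+1}+2\beta_j+2(\beta_{j+1}-\beta_j)=8\beta_{j+1}.\tag{10}$$
The $\Theta_j$ telescope to $W_{j_0}P^{t-2^{j_0}}$. By Cauchy–Schwarz, $(a-1)^2\le\varphi(a)$ and (8),
$$\mathbb E_{U^t}\Big\|P^t-\sum_{j:2^j<t}\Theta_j\Big\|_1\le\sqrt{3\beta_{j_0}}\le\varepsilon+\frac{d2^{-j_0}\beta_{j_0}}\varepsilon.\tag{11}$$
This also holds when the sum is empty, since then $\beta_{j_0}=1$.

**Step 3: uniform concentration.** The sets $K_j$ depend on the samples used in (4), so we take a union bound over their values. Each $W_j$ is zero or the indicator of avoiding a set of at most $d$ non-root nodes. There are at most $1+(2Nd+1)^d\le(4Nd)^d$ such functions.

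Fix $t,j,n$, a vector $\sigma\in\{\pm1\}^d$, and deterministic candidates for $W_j$ and $W_{j+1}$. For $s\ge t-2^j$, the function $\psi_s=\Theta_j/(2^jP^s)$ is then determined before $\omega^s$ is drawn. Apply Lem. A.1(d) to
$$Z_s=\operatorname{clip}(\psi_s(\omega^s))\,\sigma(x_n^s,a_n^s)/\theta,$$
and use $|\psi-\operatorname{clip}\psi|\le\psi^2/(4\theta)$. The union bound costs
$$\log\big(4T^2N2^d(4Nd)^{2d}/\delta\big)\le3d\iota.$$
Thus, with probability at least $1-\delta/4$, the following holds for all $t,j$ and every value of $U^t$. The level-$j$ term of (4) differs from the state-action marginals of $\Theta_j$, in $\|\cdot\|_{\infty,1}$, by at most
$$3d\iota\theta+\frac5{4\theta}\,4^{-j}\sum_{s=t-2^j}^{t-1}\sum_\omega\frac{\Theta_j(\omega)^2}{P^s(\omega)}.$$

**Final step.** Projection at most doubles the error. On the event of Step 3, (10) and (11) give
$$\mathbb E_{U^t}\|m^t-\mu^t\|_{\infty,1}\le8\varepsilon\iota^2+\frac{40}\varepsilon\sum_{j=j_0}^Jd2^{-j}\beta_j.$$
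Markov's inequality gives $\mathbb P(|K_j|>d)\le\sum_v\kappa_j(v)/d$. Hence
$$\sum_jd2^{-j}\beta_j\le\sum_jd2^{-j}\mathbf 1\{t\le2^j\}+\sum_{j,v}2^{-j}\kappa_j(v)+64\,\mathbb E_{P^t}B^t.$$
The first term sums over $t$ to at most $d\iota$. Finally, the errors lie in $[0,2]$ and each $U^t$ is fresh. By Azuma–Hoeffding, their sum exceeds the sum of their conditional means by at most $\sqrt{2T\iota}$, with probability at least $1-\delta/4$. ∎

### B.2 Proof of Prop. 3.2

Let $2^j<t$. A state node $x$ satisfies
$$\kappa_j^t(x)\le400\sum_a\min\{1,e_j^t(x,a)\},\qquad q^t(x)\kappa_j^t(x)\le400\sum_aq^t(x,a)e_j^t(x,a).$$
Adding the action nodes and using Lem. A.1(b),
$$\sum_v(1+d\,q^t(v))\kappa_j^t(v)\le800\sum_{z\in\mathcal Z}\ \max_{t-2^j\le r\le t}\operatorname{dist}(q^r(z),q^t(z))^2.$$

We bound each maximum by the Rademacher–Menshov chaining argument. Call $[a,b]\subseteq[1,T]$ dyadic if $b-a$ is a power of two dividing $b-1$. Every $[r,t]$ is a concatenation of at most $2\iota$ dyadic intervals. By the triangle and Cauchy–Schwarz inequalities, the maximum is at most
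$$2\iota\sum_{\text{dyadic }[a,b]\subseteq[t-2^j,t]}\operatorname{dist}(q^a(z),q^b(z))^2.$$
A given dyadic interval lies in $[t-2^j,t]$ for at most $2^j$ values of $t$. Multiply by $2^{-j}$ and sum over $t$ and the at most $\iota$ levels:
$$\mathcal V_1+\mathcal V_2\le1600\iota^2\sum_{\text{dyadic }[a,b]}\ \sum_z\operatorname{dist}(q^a(z),q^b(z))^2.$$
Each $D_\Psi(q^b,q^a)$ is a distinct term of $\mathcal E$, so Lem. A.2 bounds the right side by $32\mathcal E$. ∎

### B.3 Proof of Thm. 3.3 (main result)

If $T<Nd\iota^2$, then $R_T(\pi)\le2GT\le2G\iota\sqrt{NdT}$.

Otherwise $\tau\le1/32$. None of $m^t,F^t,B^t$ depends on $\omega^t$, so Lem. 2.1 applies. Prop. 3.1 with $\varepsilon=2^{14}\tau$ gives
$$2\tau\sum_t\|m^t-\mu^t\|_{\infty,1}\le2^{18}\tau^2\iota^2T+d\iota+\frac{\mathcal V_1}{64}+\frac12\sum_t\mathbb E_{P^t}B^t+2\tau\sqrt{2T\iota}.$$
A union bound in (5) gives $\sum_t\mathbb E_{Q^t}B^t\le\mathcal V_2/64$. Also $\langle\bar\ell^t,\mu^t\rangle\le1$. Insert these bounds and Lem. 2.1 into (3). The terms $\mathbb E_{P^t}B^t$ cancel, and with probability at least $1-\delta$,
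$$\frac{\tau R_T(\pi)}G\le451Nd\iota^4+(10+2^{18}\iota^2)\tau^2T+2\tau\sqrt{2T\iota}+\Big(\frac{\mathcal V_1+\mathcal V_2}{64}-\frac{\mathcal E}2\Big).$$
The last bracket is nonpositive by Prop. 3.2. Substituting $\tau$ gives
$$R_T(\pi)\le(451\cdot32+2^{13}+1)\,G\iota^3\sqrt{NdT}\le2^{15}G\iota^3\sqrt{NdT}.\qquad∎$$

## C. Proof of Lem. 2.1: Mirror Descent with Dyadic Anchors

We use three events, each failing with probability at most $\delta/6$. None depends on the comparator.

**Step 1: a pathwise inequality.** The function $h_i$ has mean zero under $q^t(\cdot|v_i)$. Since $|M_i|\le1/8$, $|D_i|\le1/4$ and $\sqrt{V_i}\le1/8$,
$$|h_i|\le\tfrac74|D_i|+\tfrac18\sqrt{V_i}\le\tfrac12.$$
This gives $X_i^2\le4(D_i(v_{i+1})^2+V_i)$ and $\sum_wq^t(w|v_i)h_i(w)^2\le4V_i$. Hence
$$\xi_i:=X_i^2+\sum_wq^t(w|v_i)h_i(w)^2\le8\big(D_i(v_{i+1})^2+V_i\big).$$
Write $Y=Y^t(\omega^t)$. Telescoping $M_i$ and $M_i^2$ yields
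$$\sum_iX_i=Y-M_0-2Y^2+2M_0^2+\sum_i\big(D_i(v_{i+1})^2+V_i\big).$$
Therefore
$$\sum_i(X_i-\xi_i/8)\ge Y-2Y^2-\mathbb E_{Q^t}Y^t.\tag{12}$$

**Step 2: stability.** Use the notation of Lem. A.2 with $q'=q^{t+1}$ and $q=q^t$. We bound the three terms of $g^t(q')$ from below.

By Lem. A.1(c) with $f=-\tau\sigma_n$, the first term is at least
$$\langle\tau\ell^t-\tau^2\bar\ell^t,q^t\rangle-\sum_n\mathrm{KL}(q_n'\|q_n).$$

In the second term, the summand at $v=v_i$ equals $\eta_v(X_i-X_i^2/16-\bar h)$, where $\bar h=\sum_wq'(w|v)h_i(w)$ satisfies $|\bar h|\le\mathrm{TV}_v$. Lem. A.1(a), Lem. A.1(c) with $f=h_i/16$, and Pinsker's inequality give
$$|\eta_v-1|\,|X_i-X_i^2/16|\le2|\eta_v-1||X_i|\le X_i^2/16+64\chi(\eta_v),$$
$$\bar h\le16\mathrm{KL}_v+\tfrac1{16}\sum_wq^t(w|v)h_i(w)^2,\qquad|\eta_v-1||\bar h|\le\mathrm{KL}_v+4\chi(\eta_v).$$
So the summand is at least $X_i-\xi_i/8-68\chi(\eta_v)-17\mathrm{KL}_v$.

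For the third term, let
$$y_z^t=(\rho^t(z)-\rho^{t-1}(z))\,q^t(z)=1-\rho^{t-1}(z)/\rho^t(z)\in[0,1].$$
Lem. A.1(a) gives $\eta_zy_z^t\le2y_z^t+4\chi(\eta_z)$. Also $\sum_ty_z^t\le1+\log(\rho^T(z)/\rho^1(z))\le2\iota$.

Since $68+260\iota\le75\iota^2$, Lem. A.2 shows that all the $\chi$ and KL terms together are at most $D_\Psi(q^{t+1},q^t)/2$. Summing over $t$,
$$\sum_tg^t(q^{t+1})\ge\sum_t\Big[\langle\tau\ell^t-\tau^2\bar\ell^t,q^t\rangle+\sum_{i\text{ even}}(X_i-\xi_i/8)\Big]-260Nd\iota^2-\frac{\mathcal E}2.\tag{13}$$

**Step 3: passing to the true law.** For odd $i$, the node $v_{i+1}$ is drawn from $q^t(\cdot|v_i)$, so $X_i$ has conditional mean zero. Lem. A.1(e), applied to $X_i/8$, gives
$$\sum_t\sum_{i\text{ odd}}(X_i-\xi_i/8)\le8\iota.$$
Lem. A.1(d), applied to $2Y^2-Y$, whose square is at most $2Y^2$, gives
$$\sum_t(Y-2Y^2)\ge\sum_t\mathbb E_{P^t}[Y^t-4(Y^t)^2]-\iota.$$
Write $\ell(\omega),\bar\ell(\omega)$ for the sums of $\ell^t,\bar\ell^t$ along a path. Jensen's inequality gives $\ell(\omega)^2\le\bar\ell(\omega)\le1$. Hence
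$$4(Y^t)^2\le8\tau^2(1+\tau)^2\bar\ell(\omega)+8(B^t)^2\le9\tau^2\bar\ell(\omega)+B^t/2.$$
Finally, $\mathbb E_{Q^t}Y^t=\langle\tau\ell^t-\tau^2\bar\ell^t,q^t\rangle+\mathbb E_{Q^t}B^t$. Combining these facts with (12) and (13),
$$\sum_tg^t(q^{t+1})\ge\sum_t\Big[\langle\tau\ell^t-10\tau^2\bar\ell^t,\mu^t\rangle+\tfrac12\mathbb E_{P^t}B^t-\mathbb E_{Q^t}B^t\Big]-260Nd\iota^2-9\iota-\frac{\mathcal E}2.\tag{14}$$

**Step 4: the comparator.** Fix $v\in\mathcal C$ and a power of two $\rho\in[1,2d/\gamma^2]$. There are at most $2Nd\iota$ such pairs. Apply Lem. A.1(e) to $X_i/(16\rho q^t(v))$ at those visits $v_i=v$ with $1/q^t(v)\le\rho$, and to zero at other times. Take a union bound, using $\log(12Nd\iota/\delta)\le2\iota$, and then choose $\rho\in[\rho^T(v),2\rho^T(v))$. This gives, for every $v\in\mathcal C$,
$$\sum_{\text{visits to }v}\frac1{q^t(v)}\Big(X_i-\frac{X_i^2}{16}-\sum_wp(w|v)h_i(w)\Big)\le64\iota\rho^T(v).\tag{15}$$

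Given $\pi$, let $u\in\mathcal Q$ be the flow obtained by mixing each conditional law of $(\pi,p)$ with weight $\gamma$ of the uniform law. By coupling, $\|u-\mu^{\pi,p}\|_{\infty,1}\le4N\gamma=4/T$. Replacing $p$ by $u$ in (15) adds at most $T\gamma\rho^T(v)\le\rho^T(v)$.

Multiply by $u(v)$ and sum over $v$. The last term of (1) totals $-65\iota\sum_z\rho^T(z)u(z)$, which cancels every contribution except that of the root. Thus
$$\sum_tg^t(u)\le\tau\sum_t\langle\ell^t,\mu^{\pi,p}\rangle+65\iota+1.\tag{16}$$

**Conclusion.** Optimality in (2) and the three-point identity give
$$g^t(q^{t+1})-g^t(u)\le\sum_{k:\ 2^k\mid t}\Big[D_\Psi(u,q^{t+1-2^k})-D_\Psi(u,q^{t+1})-D_\Psi(q^{t+1},q^{t+1-2^k})\Big].$$
For each of the at most $\iota$ values of $k$, the first two terms telescope over the multiples of $2^k$. By Lem. A.2,
$$\sum_t\big(g^t(q^{t+1})-g^t(u)\big)\le425Nd\iota^4-\mathcal E.$$
Together with (14), (16) and $260Nd\iota^2+74\iota+1\le25Nd\iota^4$, this proves the lemma. ∎

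## D. Proof of Thm. 4.1

Let $\varepsilon^2=\iota^4NdS/T$, $c_0=G\varepsilon^\alpha$ and $c_1=G\varepsilon^{\alpha-2}$. Then (6) implies
$$|F^t(\mu)-F^t(\nu)|\le c_0+c_1H(\mu,\nu)^2.$$
We run (2) with $\tau=1/32$, $B^t=0$ and the admissible pairs constructed below.

**Estimation.** This step is the standard log-loss argument. Let $\hat p^t$ be the add-one estimate at each $v\in\mathcal C$, computed from episodes before $t$. Let $\hat P^t$ be the path law of $(\pi^t,\hat p^t)$, let $m^t$ be its state-action marginals, and put $H_t=H(m^t,\mu^t)$.

By data processing, $\mathbb E_{P^t}\sqrt{\hat P^t/P^t}\le e^{-H_t^2/2}$. Markov's inequality then gives, with probability at least $1-\delta/2$,
$$\sum_tH_t^2\le\sum_t\log\frac{P^t(\omega^t)}{\hat P^t(\omega^t)}+2\log\frac2\delta.$$
At a node with $k$ visits and successor counts $k_w$, the add-one probabilities multiply to
$$\frac{(S-1)!\prod_wk_w!}{(k+S-1)!}\ge(k+1)^{-S}\prod_wp(w|v)^{k_w}.$$
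Hence $\sum_tH_t^2\le3NdS\iota$.

**Approximate subgradients.** Write $m=m^t$ and
$$\Phi(\nu;\ell,\bar\ell)=F^t(\nu)+4c_1\big(\langle\ell,m-\nu\rangle-\langle\bar\ell,m\rangle\big).$$
Given $\nu$, concentrate $\lambda$ on a step attaining $H(m,\nu)$ and take $\sigma=(m-\nu)/(2(m+\nu))$. Then
$$\Phi\ge F^t(\nu)+c_1H(m,\nu)^2\ge F^t(m)-c_0.$$
By the minimax theorem, a single pair in the convex hull of the admissible pairs satisfies $\Phi\ge F^t(m)-c_0$ for all $\nu$. By Jensen's inequality, some admissible pair has the same $\ell$ and no larger $\bar\ell$, so it satisfies this too. The algorithm uses that pair as $(\ell^t,\bar\ell^t)$. It follows that
$$F^t(\mu^t)-F^t(\nu)\le2c_0+c_1H_t^2+4c_1\big(\langle\ell^t,m-\nu\rangle-\langle\bar\ell^t,m\rangle\big).$$

**Regret.** For scalars $m,\mu\ge0$ and $|\sigma|\le1$, put $e=|\sqrt m-\sqrt\mu|$. Then
$$\sigma(m-\mu)\le\tfrac14\sigma^2m+5e^2,\qquad10\tau\sigma^2\mu\le\tfrac58(\sigma^2m+e^2).$$
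Summing over coordinates with weights $\lambda_n$ gives
$$\langle\ell^t,m-\mu^t\rangle-\langle\bar\ell^t,m\rangle\le6H_t^2-10\tau\langle\bar\ell^t,\mu^t\rangle.$$
Taking $\nu=\mu^{\pi,p}$ and applying Lem. 2.1,
$$R_T(\pi)\le2c_0T+25c_1\sum_tH_t^2+128\cdot450\,c_1Nd\iota^4=O(GT\varepsilon^\alpha).\qquad∎$$

## E. Proof of Thm. 5.1

**Construction.** Take two absorbing states $x_+,x_-$ and $S'=S-2$ waiting states, with $x_1$ uniform over the waiting states. Let $N'=\lfloor N/2\rfloor$. Before step $N'$, one action keeps the agent in its waiting state and the others are *exits*. At step $N'$, all actions are exits. Each waiting state thus has $K=N'(A-1)+1\ge2$ exits, and $S'K\ge NSA/18$.

An exit leads to $x_+$ with probability $p_0$, and to $x_-$ otherwise. Independently for each waiting state, one uniformly chosen special exit has probability $p_0+\varepsilon$ instead. Let $\zeta=\min\{1,S'K/T\}$, and suppose the Bernoulli divergence satisfies $\mathrm{kl}(p_0,p_0+\varepsilon)\le\zeta/8$.

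**Information bound.** Let $w_x\in[0,1]$ be the probability that $\pi^t$ takes the special exit from $x$, averaged over $t$. Compare with the MDP in which that exit also has probability $p_0$. There, averaging over the special exit, $w_x$ has mean $1/K$ and the exit is used $T/(S'K)$ times in expectation. The chain rule for KL, Pinsker's inequality and Jensen's inequality give, in the original MDP,
$$\mathbb Ew_x\le\frac1K+\sqrt{\frac{T\,\mathrm{kl}(p_0,p_0+\varepsilon)}{2S'K}}\le\frac34.$$
So at steps $n>N'$, the learner's mass on $x_+$ averages at most $p_0+3\varepsilon/4$. The best policy has mass $p_0+\varepsilon$.

**Part 1.** Take $p_0=1/2$ and $\varepsilon=\sqrt\zeta/6$, so that $\mathrm{kl}\le4\varepsilon^2\le\zeta/8$. Let $f_n(\mu_n)=-L\sum_a\mu_n(x_+,a)$ for $n>N'$, and $f_n=0$ otherwise. The expected regret is at least $LNT\varepsilon/8$.

**Part 2.** Take $p_0=0$ and $\varepsilon=\zeta/16$, so that $\mathrm{kl}\le2\varepsilon=\zeta/8$. The function $F(\mu)=-G\big(\sum_a\mu_N(x_+,a)\big)^{\alpha/2}$ is convex and satisfies (6). By Jensen's inequality, the expected regret is at least
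$$GT\varepsilon^{\alpha/2}\big(1-(3/4)^{\alpha/2}\big)\ge\alpha GT\varepsilon^{\alpha/2}/8.$$

In both parts, some fixed choice of special exits has regret at least this average. ∎
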